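# Near-Tight Robustness Guarantees for Narrow Decision Functions on Credal Bayesian Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision function usually reads many variables at once. Adding it to a credal Bayesian network therefore destroys the small treewidth on which existing approximation schemes depend. Circuit relaxations still bound its worst-case error, but the bound can be off by almost 1. We show that, for networks of bounded treewidth and bounded variable cardinality, an upper bound with additive error at most $\epsilon$ can be computed deterministically in time $2^{O(b^2\log^4 L/\epsilon^2)}$. Here $L$ is the size of the network, and the decision function must have ordered decision diagrams of width at most $2^b$ in every variable order. For fixed $\epsilon$, this is quasi-polynomial for every efficiently computable classifier that reads its input through polylogarithmically many linear scores with polynomially bounded integer weights. The local credal sets may be arbitrary polytopes. The method compiles the network into one linear program, which also finds a randomized classifier on the given scores whose worst-case error is within $\epsilon$ of optimal. Under the Exponential Time Hypothesis, quasi-polynomial time is necessary and the power of $b$ in the exponent cannot be lowered. If a small diagram is available in only one order, approximation is NP-hard.

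## 1 Introduction

Before deploying a classifier, one would like to know how often it can fail in any environment consistent with the available knowledge. Credal Bayesian networks (CrBNs) describe such families of environments by allowing each conditional distribution to range over a set [Cozman, 2000]. Wijk, Wang and Kwiatkowska [2022] attach a decision function to a CrBN and study the largest probability of an event such as misclassification, called $\mathtt{MAR}_{\max}$. They compile the combined model into a circuit, and obtain an upper bound by letting different occurrences of a parameter take different values.

That bound is always valid, but it need not be close to the truth. The obstacle lies in the decision function. Even if the environment is a tree, a classifier that adds up its inputs makes all of them interact, and the combined model has large treewidth.

In this paper we obtain bounds that are both valid and accurate. We assume that the environment has bounded treewidth and bounded variable cardinality. Of the decision function we require that the values of any subset of its inputs can be summarized in $b$ bits. This holds for integer scoring rules, and for neural networks of any depth whose first layer is narrow and quantized. No smoothness, monotonicity or margin is assumed, and the credal sets need not be small or bounded away from zero.

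Under these assumptions, the contributions are: (i) a compilation into a linear program of size $2^{O(b^2\log^4L/\epsilon^2)}$ that encloses all possible output distributions with error at most $\epsilon$ in total variation (Theorem 2); (ii) algorithms that use this program to bound worst-case probabilities and expected losses within $\epsilon$, and to choose an $\epsilon$-optimal robust classifier on given scores (Corollary 3); (iii) a proof, under the Exponential Time Hypothesis (ETH), that the power of $b$ is optimal and that there is no polynomial-time scheme even for one score (Theorem 4); and (iv) NP-hardness results for three natural weakenings of the assumptions (Proposition 2).

The results are theoretical, and we make no claim about practical running times. Three routine proofs are deferred to the Appendix.

### 1.1 Related Work

Exact inference in credal networks is NP-hard already for polytrees with ternary variables [Mauá et al., 2013]. Local search methods give inner bounds [Antonucci et al., 2015], while circuit methods give outer bounds [Wang et al., 2021; Wijk et al., 2022]. Neither achieves a prescribed accuracy. Mauá et al. [2012] give a fully polynomial approximation scheme for bounded treewidth and cardinality, and we borrow their idea of rounding messages. A $b$-bit summary can be encoded in their setting using variables with $2^b$ states, but the resulting time bound is doubly exponential in $b$. It is thus exponential even for an unweighted count of the features.

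In stochastic optimization, Li and Deshpande [2011] and Li and Yuan [2013] maximize the expected utility of a sum of independent variables. They need regularity of the utility, such as approximability by a short exponential sum. Covers for sums of independent integer variables handle arbitrary utilities, but their size is exponential in the range of the summands [Diakonikolas et al., 2016]. We know of no earlier quasi-polynomial scheme for arbitrary bounded functions of a sum with polynomial weights, even when the summands are independent.

Our basic tool is to break correlations by conditioning on a few variables, with an entropy bound controlling the error [Barak et al., 2011; Raghavendra and Tan, 2012]. The closest version is the de Finetti argument of Brandão and Harrow [2013], which gives a quasi-polynomial linear program for free games. Our constraints at a single node describe a symmetric extension in a maximal tensor product of cones, as studied by Aubrun et al. [2022] and Zeiss et al. [2026]. Replication also underlies the inflation hierarchy for causal models [Navascués and Wolfe, 2020], and linear programs over decompositions of logarithmic depth appear in Gupta et al. [2013].

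Applying the conditioning argument separately at each of $n$ nodes would need polynomially many copies, and hence a program of exponential size. The new step is to decouple an entire level of the decomposition for the price of one entropy bound, despite the dependence that the network creates between its nodes. Our lower bound adapts the birthday construction of Aaronson et al. [2014].

## 2 Background

Consider a directed acyclic graph on variables $V_1,\dots,V_n$, where $n\ge2$ and each variable has at most $d$ values. The *family* of $V_i$ consists of $V_i$ and its parents. By treewidth we mean that of the moral graph, in which each family is a clique.

A CrBN assigns a polytope of distributions on $V_i$ to each instantiation of its parents. These polytopes are given by their rational vertices, and $L\ge n$ denotes the bit length of the network. Let $\Theta_i$ be the finite set of conditional probability tables for $V_i$ in which every row is such a vertex. Each $\theta\in\Theta=\prod_i\Theta_i$ defines
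$$p_\theta(x)=\prod_{i=1}^n\theta_i(x).$$
Here and below, a function of some of the variables is applied to a larger instantiation by restricting it. By multilinearity, every distribution allowed by the CrBN is a mixture of the $p_\theta$.

We organize computations along a *dtree* [Darwiche, 2001], which is a rooted full binary tree with leaves $1,\dots,n$. Let $J_t$ be the set of leaves under node $t$. We write $l,r$ for the children of an internal node.

- The *context* $\partial t$ consists of the variables that occur both in a family indexed by $J_t$ and in a family indexed by its complement.
- The *cluster* of leaf $i$ is the family of $V_i$. The cluster of an internal node is $\partial l\cup\partial r$. In both cases the cluster contains the context.
- The *cutset* of $t$ is its cluster minus its context.

Each variable lies in exactly one cutset, that of the lowest common ancestor of the families containing it. The variables of $\partial t$ lie in cutsets of strict ancestors of $t$. In particular, the root has empty context.

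**Lemma 1.** *For fixed $w$, a network of treewidth at most $w$ has a dtree of height $h=O(\log n)$ in which each cluster has at most $D=d^{3w+3}$ instantiations. It can be found in polynomial time.*

We write $d_{\rm TV}$ for total variation distance, and $\mathsf H,\mathsf I$ for entropy and mutual information in nats. Pinsker's and Jensen's inequalities give
$$\mathbb E_Z\,d_{\rm TV}\big(P_{\alpha,\beta\mid Z},\;P_{\alpha\mid Z}\otimes P_{\beta\mid Z}\big)\le\sqrt{\mathsf I(\alpha;\beta\mid Z)/2}. \tag{1}$$

## 3 Robust Inference with Global Decision Functions

As a running example, consider a pipeline with many sensors. Neighbouring readings are dependent, and all readings may depend on a fault variable $Y$. The conditional probabilities are known only up to intervals. A controller forms a few integer-weighted sums of the readings and passes them to a learned rule, which decides whether to shut the pipeline down. The environment has small treewidth, but the decision depends on every sensor. We want to certify the probability of a wrong decision, and to choose the rule that makes its worst case smallest.

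### 3.1 Order-Free Width

A *statistic* is a function $S$ of $V_1,\dots,V_n$. We denote its range by $M$.

**Definition 1.** For $J\subseteq\{1,\dots,n\}$, two instantiations $x_J,x'_J$ are *equivalent* if $S(x_J,y)=S(x'_J,y)$ for every instantiation $y$ of the other variables. Let $M_J$ be the set of equivalence classes. The *order-free width* of $S$ is $\max_J|M_J|$.

The smallest layered ordered decision diagram for $S$ has $|M_J|$ nodes after reading the variables in $J$. So the order-free width is at most $2^b$ exactly when $S$ has a diagram of width at most $2^b$ in every order. Our algorithm receives such a bound $b\ge1$, and one such diagram in an arbitrary order.

For disjoint $J,J'$, the class of $(x_J,x_{J'})$ depends only on the classes $a,a'$ of its two parts, since we can replace the parts one at a time. We denote it by $a\circ a'$. This operation is associative and commutative. We identify $M_{\{1,\dots,n\}}$ with $M$.

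**Lemma 2.** *The sets $M_{J_t}$ for all dtree nodes, and the operations $\circ:M_{J_l}\times M_{J_r}\to M_{J_t}$, can be computed in time polynomial in $n$, $d$ and $2^b$.*

The main example is a vector of $s$ *scores*, each of the form $\sum_i g_i(V_i)$ with integer terms of absolute value at most $W$. Partial sums determine the equivalence class, so we can take
$$b=\lceil s\log_2(2nW+1)\rceil.$$
The same reasoning applies to max-pooling, and to sums in any commutative monoid with at most $2^b$ elements. Applying a function to a statistic does not increase its width, and appending the label $Y$ multiplies it by at most $d$. In the running example, $S$ consists of $Y$ and the controller's scores.

Score terms that depend on a whole family are also covered. It suffices to add a deterministic child that copies the family, which keeps treewidth and cardinality bounded.

### 3.2 Problem Definition

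**Definition 2.** The *credal set of $S$*, denoted $K_S$, is the convex hull of the laws of $S$ under the distributions $p_\theta$. For $f:M\to[0,1]$, the *upper expectation* is
$$\overline{\mathbb E}[f]=\max_{\mu\in K_S}\mathbb E_\mu f.$$

When $f$ is the indicator of an event, this is $\mathtt{MAR}_{\max}$. We assume that $f$ is given by a rational table. For an efficiently computable rule, the table can be produced with at most $2^b$ evaluations.

Wijk et al. [2022] prove that their bound, for a topological order $\sigma$, equals $\mathtt{MAR}_{\max}$ in an enriched network. In that network, the choice from each local credal set may depend on all variables earlier in $\sigma$. This can be uninformative even for a vote.

**Proposition 1.** *There are networks of treewidth two on $3N$ binary variables, and events defined by thresholding an unweighted sum, such that $\mathtt{MAR}_{\max}\le e^{-N/128}$, while the enriched value is at least $1-e^{-N/128}$ for every topological order.*

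*Proof.* For $i\le N$, take roots $Y_i,Y'_i\in\{-1,1\}$ whose probabilities of being 1 lie in $[1/4,3/4]$, and a child $X_i=Y_iY'_i$. The event is $\sum_iX_i\ge3N/8$. Under any $p_\theta$, the $X_i$ are independent with means at most $1/4$. In the enriched network, let the later root of each pair copy the earlier one with probability $3/4$. The $X_i$ are then independent with mean $1/2$. Both claims follow from Hoeffding's inequality. ∎

## 4 Credal Robustness via Replicated Circuits

The compilation has two steps. We first express each $p_\theta$, up to a small error, as a top-down sampling circuit whose weights at each node come from a short list. We then relax the independence between the two children of each node. In its place, we require that the left child can be replicated $k$ times.

### 4.1 Compiling to Sampling Circuits

Fix $\eta=2^{-p}$ for an integer $p\ge1$. Let $\operatorname{rd}(y)$ be $y$ rounded down to $p+1$ significant binary digits, so that $\operatorname{rd}(y)\le y\le(1+\eta)\operatorname{rd}(y)$.

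Given $\theta$, we run variable elimination with rounding. For a cluster instantiation $c$, put $\psi_t(c)=\theta_i(c)$ if $t$ is the leaf $i$, and $\psi_t(c)=z_l(c)z_r(c)$ if $t$ is internal. For a context instantiation $u$, put
$$\hat z_t(u)=\sum_{c\text{ extending }u}\psi_t(c),\qquad z_t(u)=\operatorname{rd}(\hat z_t(u)),\qquad \kappa_t(c\mid u)=\frac{\psi_t(c)}{\hat z_t(u)}.$$
The *kernel* $\kappa_t(\cdot\mid u)$ is a distribution on the extensions of $u$. We take it to be uniform if $\hat z_t(u)=0$.

**Definition 3.** The *label* of $t$ is the vector $z_t$. The *type* of $t$ is $\theta_i$ if $t$ is the leaf $i$, and the pair $(z_l,z_r)$ otherwise. We consider only labels and types that arise from some $\theta$.

The type of a node determines both its label and its kernel. Running the kernels from the root downwards samples each variable exactly once. Let $\tilde p_\theta$ be the resulting distribution.

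**Lemma 3.** *For every $\theta$, $d_{\rm TV}(p_\theta,\tilde p_\theta)\le2n\eta$.*

*Proof.* Suppose $p_\theta(x)>0$. By induction from the leaves, all the values $\psi_t(x)$, $\hat z_t(x)$ and $z_t(x)$ are positive. Multiplying the kernels gives
$$\tilde p_\theta(x)=\frac{p_\theta(x)}{\hat z_{\rm root}}\prod_{t\ne{\rm root}}\frac{z_t(x)}{\hat z_t(x)}.$$
Without rounding, $\hat z_{\rm root}$ would be the total mass of $p_\theta$. Since we round down, $\hat z_{\rm root}\le1$. There are fewer than $2n$ nodes, so $\tilde p_\theta(x)\ge(1+\eta)^{-2n}p_\theta(x)\ge(1-2n\eta)p_\theta(x)$. This bound for all $x$ implies the claim. ∎

We next describe the same process from the bottom up. A subtree does not know which context it will receive, so it prepares an answer for each.

**Definition 4.** A *response* at $t$ is a map from instantiations of $\partial t$ to $M_{J_t}$. Let $\mathcal T_t$ be the set of responses, so that $|\mathcal T_t|\le2^{bD}$ and $\mathcal T_{\rm root}=M$. Given a type $\tau$ at $t$, draw $c_u\sim\kappa_t(\cdot\mid u)$ independently for every $u$.

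- At the leaf $i$, let $T(u)$ be the class of the value of $V_i$ in $c_u$. We write $\lambda_\tau$ for the law of $T$.
- At an internal node, given $A\in\mathcal T_l$ and $B\in\mathcal T_r$, let $T(u)=A(c_u)\circ B(c_u)$. We write $G_\tau(T\mid A,B)$ for the law of $T$.

### 4.2 Compiling to a Linear Program

Fix an integer $k\ge1$. The following cones relax the joint laws of $m$ responses drawn independently under a common parameter choice.

**Definition 5.** For a node $t$, a label $z$ and $m\ge1$, the cone $\mathcal K_t^m(z)$ of nonnegative measures on $\mathcal T_t^m$ is defined as follows.

At a leaf, it consists of the nonnegative combinations of the measures $\lambda_\tau^{\otimes m}$, over types $\tau$ with label $z$.

At an internal node, it consists of the measures
$$\nu(T_1,\dots,T_m)=\sum_\tau\sum_{\mathbf A,\mathbf B}\pi_\tau(\mathbf A,\mathbf B)\prod_{j=1}^mG_\tau(T_j\mid A_j,B_j). \tag{2}$$
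Here $\tau=(z_l,z_r)$ ranges over types with label $z$. Each *witness* $\pi_\tau$ is a nonnegative measure on $\mathcal T_l^{m+k-1}\times\mathcal T_r^m$ such that:

- **(a)** $\pi_\tau$ is invariant under permutations of the entries of $\mathbf A$;
- **(b)** $\pi_\tau(\cdot,\mathbf B)\in\mathcal K_l^{m+k-1}(z_l)$ for every $\mathbf B$;
- **(c)** $\pi_\tau(\mathbf A,\cdot)\in\mathcal K_r^m(z_r)$ for every $\mathbf A$.

The *level-$k$ relaxation* $R_k$ is the set of probability measures in $\sum_z\mathcal K^1_{\rm root}(z)$.

All these conditions are linear, so $R_k$ is a polytope of distributions on $M$.

**Lemma 4.** *A system of linear inequalities that projects onto $R_k$ can be constructed in time $2^{O(Dbh^2k+Dh\log(L/\eta))}$.*

**Lemma 5.** *For every $\theta$, the law of $S$ under $\tilde p_\theta$ belongs to $R_k$.*

*Proof.* Use the types and labels given by $\theta$. Define a response law $\lambda_t$ at each node by Definition 4, drawing $A\sim\lambda_l$ and $B\sim\lambda_r$ independently at internal nodes.

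By induction, $\lambda_t^{\otimes m}\in\mathcal K_t^m(z_t)$ for all $m$. The witness is $\lambda_l^{\otimes(m+k-1)}\otimes\lambda_r^{\otimes m}$ for the actual type, and zero for the other types.

Also by induction, if $T\sim\lambda_t$, then $T(u)$ has the law of the class of $x_{J_t}$ when the kernels at and below $t$ are run from $u$. This holds because the two subtrees are sampled independently once the cluster of $t$ is known. At the root, this is the law of $S$ under $\tilde p_\theta$. ∎

The analysis will condition on some of the copies. The next lemma shows that doing so preserves feasibility.

**Lemma 6.** *If $m\ge2$, $\nu\in\mathcal K_t^m(z)$ and $T\in\mathcal T_t$, then $\nu(T,\cdot)\in\mathcal K_t^{m-1}(z)$. Consequently, summing out the first entry of $\nu$ also gives an element of $\mathcal K_t^{m-1}(z)$.*

*Proof.* We use induction on the subtree, for all $m$ simultaneously. At a leaf, fixing the first entry of $\lambda_\tau^{\otimes m}$ gives $\lambda_\tau(T)\lambda_\tau^{\otimes(m-1)}$.

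At an internal node, define
$$\pi'_\tau(\mathbf A',\mathbf B')=\sum_{A,B}G_\tau(T\mid A,B)\,\pi_\tau\big((A,\mathbf A'),(B,\mathbf B')\big).$$
These measures represent $\nu(T,\cdot)$ as in (2), and they inherit (a). For fixed $A,B,\mathbf B'$, the measure $\pi_\tau((A,\cdot),(B,\mathbf B'))$ lies in $\mathcal K_l^{m+k-2}(z_l)$, by (b) and the induction hypothesis at $l$. Taking a nonnegative combination proves (b) for $\pi'_\tau$. Condition (c) follows in the same way from the induction hypothesis at $r$. ∎

### 4.3 Tightness of the Relaxation

We now turn any point of $R_k$ into a mixture of networks, one level of the dtree at a time. The *frontier* at level $\ell$ consists of the nodes of depth $\ell$ and the leaves of smaller depth. The sets $J_t$ for frontier nodes $t$ partition $\{1,\dots,n\}$.

**Definition 6.** A *partial solution* $\xi$ at level $\ell$ consists of:

- a label $z_t$ for each node on or above the frontier, such that each node strictly above the frontier has the label determined by its children's labels;
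- a probability measure $\nu_t\in\mathcal K_t^1(z_t)$ for each frontier node.

Its *output law* $Q_\xi$ is obtained as follows. Run the kernels of the nodes strictly above the frontier, obtaining an instantiation $x$ of their cutsets. Independently of $x$ and of each other, draw responses $T^t\sim\nu_t$ at the frontier. Output the $\circ$-product of the classes $T^t(x)$.

The output is well defined because $x$ instantiates the context of every frontier node. The error in the next lemma does not depend on how many frontier nodes there are.

**Lemma 7.** *For every partial solution $\xi$ at level $\ell<h$, there is a random partial solution $\xi'$ at level $\ell+1$ such that*
$$d_{\rm TV}\big(Q_\xi,\;\mathbb E\,Q_{\xi'}\big)\le\sqrt{b/k}.$$

*Proof.* **Sampling from the witnesses.** For each internal frontier node $t$, choose witnesses for $\nu_t$. Since $G_\tau$ preserves mass, they have total mass one. They therefore define a distribution on tuples
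$$(\tau^t,A^t_1,\dots,A^t_k,B^t).$$
Draw one such tuple for each internal frontier node. For each leaf on the frontier, draw $B^t\sim\nu_t$. All these draws are independent across $t$. Write $\boldsymbol\tau=(\tau^t)_t$ and $\mathbf A_j=(A_j^t)_t$.

Together, $\xi$ and $\boldsymbol\tau$ determine the kernels of all nodes strictly above the frontier at level $\ell+1$. Run these kernels with fresh randomness to obtain $X$. Thus $X$ is independent of all the responses given $\boldsymbol\tau$.

Let $J$ be the union of the sets $J_l$ over the left children of internal frontier nodes. Define
$$\alpha_j=\mathop{\bigcirc}_{t\text{ internal}}A^t_j(X)\in M_J,\qquad\beta=\mathop{\bigcirc}_{t}B^t(X)\in M_{J^c},$$
where $t$ ranges over the frontier and $\bigcirc$ denotes the $\circ$-product.

We claim that $\alpha_1\circ\beta$ has law $Q_\xi$. The part $x$ of $X$ sampled strictly above the old frontier is independent of the tuples. Given $x$, the classes $A_1^t(X)\circ B^t(X)$ at internal frontier nodes and $B^t(X)$ at leaves are independent. By (2), each has the law of $T^t(x)$ for $T^t\sim\nu_t$. This proves the claim. By (a), exchanging copies $1$ and $j$ at every node preserves the joint distribution. Hence
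$$\alpha_j\circ\beta\sim Q_\xi\qquad\text{for every }j\le k. \tag{3}$$

**Choosing a copy.** The variable $\beta$ takes at most $2^b$ values. By the chain rule,
$$\sum_{j=1}^k\mathsf I(\mathbf A_j;\beta\mid\boldsymbol\tau,X,\mathbf A_1,\dots,\mathbf A_{j-1})\le\mathsf H(\beta)\le b\ln2.$$
Fix a $j$ whose term is at most $(b\ln2)/k$, and put $Z=(\boldsymbol\tau,\mathbf A_1,\dots,\mathbf A_{j-1})$. Since $\alpha_j$ is a function of $\mathbf A_j$ and $X$,
$$\mathsf I(\alpha_j;\beta\mid Z,X)\le\frac{b\ln2}{k}. \tag{4}$$

**The new partial solution.** We define $\xi'$ as a function of $Z$. It keeps all old labels, and the measures at leaves of the old frontier. The children of an internal frontier node $t$ receive the labels $(z_l,z_r)=\tau^t$, which are consistent with $z_t$ by Definition 5. They receive the measures
$$\nu_l=\operatorname{Law}(A_j^t\mid\tau^t,A_1^t,\dots,A_{j-1}^t),\qquad\nu_r=\operatorname{Law}(B^t\mid\tau^t,A_1^t,\dots,A_{j-1}^t).$$

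Summing (c) over $A^t_j,\dots,A^t_k$ and normalizing shows that $\nu_r\in\mathcal K_r^1(z_r)$. For the left child, (a) allows us to replace $A^t_j$ by $A^t_k$ in the definition of $\nu_l$. Summing (b) over $B^t$ gives an element of $\mathcal K_l^k(z_l)$. Using Lemma 6, fix its first $j-1$ entries and sum out the next $k-j$. After normalizing we obtain $\nu_l\in\mathcal K_l^1(z_l)$. So $\xi'$ is a partial solution.

**Comparing the outputs.** Conditioning on $Z$ conditions each tuple only on its own entries, so the tuples remain independent across $t$. Given $Z$, the variable $X$ is independent of the tuples, and has the law produced by the kernels of $\xi'$.

It follows that, given $(Z,X)$, the responses $A_j^t$ are independent with the laws prescribed by $\xi'$. The same is true of the responses $B^t$. The sampling procedure for $Q_{\xi'}$ differs only in making these two collections independent of each other. Thus $Q_{\xi'}$ is obtained by drawing $X$ given $Z$, then drawing a pair from $P_{\alpha_j\mid Z,X}\otimes P_{\beta\mid Z,X}$, and applying $\circ$.

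By (3), drawing the pair from $P_{\alpha_j,\beta\mid Z,X}$ instead, and averaging over $Z$, gives $Q_\xi$. Neither averaging nor applying $\circ$ increases total variation distance. Therefore (1) and (4) give
$$d_{\rm TV}(Q_\xi,\mathbb E\,Q_{\xi'})\le\sqrt{\frac{b\ln2}{2k}}\le\sqrt{b/k}.\qquad∎$$

The proof uses both parts of the construction. The set $J^c$ alternates with $J$ across the whole dtree, which is why a narrow diagram in a single order does not suffice. The labels ensure that conditioning on responses does not alter the process $X$ that connects the subtrees.

**Theorem 1.** *For every $\nu\in R_k$ there is $\mu\in K_S$ with*
$$d_{\rm TV}(\nu,\mu)\le h\sqrt{b/k}+2n\eta.$$

*Proof.* Decomposing $\nu$ by root label expresses it as a mixture of output laws at level 0. Applying Lemma 7 to each component, $h$ times in succession, gives a mixture of output laws at level $h$ within distance $h\sqrt{b/k}$ of $\nu$.

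At level $h$ the frontier consists of all the leaves. Each $\nu_i$ is a mixture of laws $\lambda_{\theta_i}$ for tables $\theta_i$ with label $z_i$. Draw the $\theta_i$ independently from these mixtures. By consistency of the labels, the resulting $\theta$ induces exactly the labels of the partial solution, and hence the same kernels at internal nodes. The output law is therefore a mixture of laws of $S$ under distributions $\tilde p_\theta$. Replacing each $\tilde p_\theta$ by $p_\theta$ costs at most $2n\eta$, by Lemma 3. ∎

### 4.4 Solving $\mathtt{MAR}_{\max}$

The complete compilation is as follows.

> **Algorithm 1: Enclosing the credal set of a statistic**
>
> **Input:** a CrBN, a statistic $S$ of order-free width at most $2^b$, and $\epsilon\in(0,1)$.
>
> 1. Build the dtree of Lemma 1 and the classes of Lemma 2.
> 2. Set $k=\lceil4h^2b/\epsilon^2\rceil$, and let $\eta$ be the largest power of two not exceeding $\epsilon/(8n)$.
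> 3. Construct the linear description of $R_k$.
> 4. Return a linear description of $K^+$, the set of distributions on $M$ within total variation distance $2n\eta$ of $R_k$.

**Theorem 2.** *Fix $w$ and $d$. Consider a CrBN of size $L$ and treewidth at most $w$, whose variables have at most $d$ values, and a statistic $S$ of order-free width at most $2^b$. Algorithm 1 runs in deterministic time*
$$2^{O(b^2\log^4L/\epsilon^2)},$$
*where the constant in the exponent is $d^{O(w)}$. Its output satisfies $K_S\subseteq K^+$, and every member of $K^+$ is within total variation distance $\epsilon$ of $K_S$.*

*Proof.* By Lemmas 3 and 5, the convex set $K^+$ contains the law of $S$ under each $p_\theta$. So it contains $K_S$. By Theorem 1, each of its members is within distance $h\sqrt{b/k}+4n\eta\le\epsilon$ of $K_S$. The time bound follows from Lemmas 1, 2 and 4, since $h=O(\log L)$ and step 4 adds only $O(|M|)$ variables and inequalities. ∎

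The program does not depend on the loss, or on the rule applied to the statistic. We can therefore optimize over that rule as well. Suppose $S=(Y,O)$, where $O$ is observed, and let $\operatorname{loss}(y,a)\in[0,1]$ be a rational table over a finite set of actions. A *randomized rule* is a conditional distribution $g(a\mid o)$. Its *worst-case risk* is $\overline{\mathbb E}[f_g]$, where $f_g(y,o)=\sum_ag(a\mid o)\operatorname{loss}(y,a)$.

**Corollary 3.** *Under the assumptions of Theorem 2, the following can be computed deterministically, in time polynomial in the bound of that theorem and the size of the given tables:*

1. *for any $f:M\to[0,1]$, a number $U(f)$ with $\overline{\mathbb E}[f]\le U(f)\le\overline{\mathbb E}[f]+\epsilon$;*
2. *when $S=(Y,O)$, a randomized rule whose worst-case risk is within $\epsilon$ of the minimum over all randomized rules based on $O$.*

*Proof.* For the first claim, solve the linear program $U(f)=\max_{\mu\in K^+}\mathbb E_\mu f$ and apply Theorem 2.

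For the second, replace the program for $U(f_g)$ by its dual. The rule $g$ appears only in the right-hand sides of the dual constraints, and does so linearly. Hence $\min_gU(f_g)$ is a single linear program. Its minimizer $\hat g$ satisfies, for every $g$,
$$\overline{\mathbb E}[f_{\hat g}]\le U(f_{\hat g})\le U(f_g)\le\overline{\mathbb E}[f_g]+\epsilon.\qquad∎$$

In the pipeline example, with a fixed number of scores and polynomial weights, $b=O(\log L)$. For any fixed accuracy, both certification and the choice of shutdown rule then take quasi-polynomial time.

## 5 Lower Bounds

We use ETH in the form given by the sparsification lemma [Impagliazzo et al., 2001]: satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in deterministic time $2^{o(s)}$.

We also use a standard consequence of the quasi-linear PCP theorem [Dinur, 2007] and the linear-size gap-preserving reductions of Papadimitriou and Yannakakis [1991]. There are constants $\Delta$ and $\gamma>0$, and a polynomial-time reduction, that map such a formula to a number $q$ and a simple graph. The graph has maximum degree at most $\Delta$ and $N\le s(\log s)^{O(1)}$ vertices. Its maximum cut is at least $q$ if the formula is satisfiable, and at most $q-\gamma N$ otherwise.

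**Theorem 4.** *Assume ETH. There is $\epsilon_0>0$ such that, for every $\delta\in(0,1)$, no deterministic algorithm approximates $\mathtt{MAR}_{\max}$ within $\epsilon_0$ on binary networks of treewidth two:*

1. *in time $2^{b^{2-\delta}(\log L)^{O(1)}}$, for events determined by a vector of integer scores of order-free width at most $2^b$; or*
2. *in time $n^{O((\log n)^{1-\delta})}$, for events determined by one score with weights in $\{0,\dots,n\}$.*

*Proof.* Take a graph from the reduction, with $N$ sufficiently large. Fix a rational $a>0$ with $\Delta a^2/2+2a\le\gamma/(2\Delta)$. Put $m=\lceil\sqrt N\rceil$ and $\rho=a/m$.

For each vertex $v$, introduce a binary root $Y_v$ with unrestricted distribution, a binary root $R_v$ that equals 1 with probability $\rho$, and a child $X_v=R_v\wedge Y_v$. The moral graph is a disjoint union of triangles. A choice $\theta\in\Theta$ fixes all the $Y_v$, and so specifies a cut. Call $v$ *active* if $R_v=1$.

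List the bits $R_v,X_v$ as $F_1,\dots,F_{2N}$, and choose a prime $P$ with $2N<P<4N$. Use the scores
$$S_j=\sum_{i=1}^{2N}(i^j\bmod P)\,F_i,\qquad j=0,\dots,m.$$
Their order-free width is at most $2^b$ for $b=\lceil(m+1)\log_2(8N^2+1)\rceil=O(\sqrt N\log N)$. If $S_0\le m$, Newton's identities modulo $P$ recover the polynomial whose roots are the indices $i$ with $F_i=1$. The scores then determine all the $F_i$.

The event is that $S_0\le m$, exactly one edge has both endpoints active, and the two values $X_v$ on that edge differ. This event is determined by the scores. Its table, and a diagram for the scores, can be built in time $2^{O(b)}$.

Fix an edge and condition on its endpoints being active, which has probability $\rho^2$. By a union bound and Markov's inequality, the probability that another edge has both endpoints active, or that $S_0>m$, is at most
$$2\Delta\rho+\frac{\Delta N\rho^2}{2}+\frac{4+2\rho N}{m}\le\frac{\Delta a^2}2+2a+o(1)\le\frac\gamma\Delta.$$
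There are at most $\Delta N/2$ edges. So if $\theta$ cuts $c$ edges, the event has probability between $\rho^2(c-\gamma N/2)$ and $\rho^2c$. The satisfiable and unsatisfiable cases are therefore separated by at least $\rho^2\gamma N/2\ge a^2\gamma/8$. Take $\epsilon_0=a^2\gamma/20$.

The network has size polynomial in $N$, so $b^{2-\delta}(\log L)^{O(1)}=o(s)$. This proves the first claim.

For the second, combine the scores as digits in base $8N^2+1$, and add isolated variables until $n=2^b$. All weights are then at most $n$, and the stated running time is $2^{O(b^{2-\delta})}=2^{o(s)}$. ∎

Finally, simple reductions show why the assumptions of Theorem 2 are needed.

**Proposition 2.** *For binary networks, approximating $\mathtt{MAR}_{\max}$ within some positive constant is NP-hard in each of the following settings:*

1. *the network has no edges, and the event has a polynomial-size decision diagram in one given order;*
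2. *the network has treewidth $O(\log n)$, and the event concerns a single variable;*
3. *the network has treewidth two, and the event thresholds one score whose weights are written in binary.*

*Proof.* For the first setting, take a graph from the reduction above, with edge set $E$. Introduce unrestricted roots $Y_v$, and $\lceil\log_2|E|\rceil$ fair bits forming an index. The event is that the index names an edge cut by $Y$. Reading the index first gives a polynomial-size diagram. Since there are at most $\Delta N$ indices, the two cases differ in probability by at least $\gamma/\Delta$.

For the second, add a chain of bits with one link for each vertex. The link for $v$ reads the index, and adds $Y_v$ modulo two if $v$ is an endpoint of the indexed edge. The last bit indicates the same event. The tables have polynomial size and the treewidth is $O(\log n)$.

For the third, take a PARTITION instance $a_1,\dots,a_N$. Introduce a fair root $U$, unrestricted roots $Y_i$, and children $X_i=U\oplus Y_i$. The event is $\sum_ia_i(2X_i-1)\ge0$. Flipping $U$ negates the score, so $\mathtt{MAR}_{\max}$ is 1 if an equal partition exists and $1/2$ otherwise. ∎

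## 6 Conclusions

For credal networks of bounded treewidth and cardinality, the worst-case behaviour of any decision function of quasi-polynomial order-free width can be certified, to any fixed additive accuracy, in quasi-polynomial time. The proof conditions on replicated subcircuits, and charges the error of a whole level of the circuit to the entropy of one short summary. Under ETH, the quadratic dependence of the exponent on the length of that summary is optimal.

Two questions remain. For a single score with polynomial weights, the upper bound is $2^{O(\log^6L)}$ at fixed accuracy, while the exponent in the lower bound is nearly $\log^2L$. The lower bound also uses an irregular function of the score, so a polynomial-time scheme may still exist for thresholds.

## References

- S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.
- A. Antonucci, C. P. de Campos, D. Huber and M. Zaffalon. Approximate credal network updating by linear programming with applications to decision making. *Int. J. Approx. Reason.*, 58, 2015.
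- G. Aubrun, A. Müller-Hermes and M. Plávala. Monogamy of entanglement between cones. arXiv preprint, 2022.
- B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
- H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 25(6), 1996.
- H. L. Bodlaender and T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.*, 27(6), 1998.
- F. G. S. L. Brandão and A. W. Harrow. Quantum de Finetti theorems under local measurements with applications. *STOC*, 2013.
- F. G. Cozman. Credal networks. *Artif. Intell.*, 120(2), 2000.
- A. Darwiche. Recursive conditioning. *Artif. Intell.*, 126, 2001.
- I. Diakonikolas, D. M. Kane and A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. *COLT*, 2016.
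- I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.
- A. Gupta, K. Talwar and D. Witmer. Sparsest cut on bounded treewidth graphs: algorithms and hardness results. *STOC*, 2013.
- R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.
- J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. *FOCS*, 2011.
- J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. *STOC*, 2013.
- D. D. Mauá, C. P. de Campos and M. Zaffalon. Updating credal networks is approximable in polynomial time. *Int. J. Approx. Reason.*, 53(8), 2012.
- D. D. Mauá, C. P. de Campos, A. Benavoli and A. Antonucci. On the complexity of strong and epistemic credal networks. *UAI*, 2013.
- M. Navascués and E. Wolfe. The inflation technique completely solves the causal compatibility problem. *J. Causal Inference*, 8(1), 2020.
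- C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43(3), 1991.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- B. Wang, C. Lyle and M. Kwiatkowska. Provable guarantees on the robustness of decision rules to causal interventions. *IJCAI*, 2021.
- H. Wijk, B. Wang and M. Kwiatkowska. Robustness guarantees for credal Bayesian networks via constraint relaxation over probabilistic circuits. *IJCAI*, 2022. arXiv:2205.05793.
- J. A. Zeiss, G. Koßmann, R. Schwonnek and M. Plávala. Finite de Finetti for convex bodies and polynomial optimization. arXiv:2601.15184, 2026.

## A Proofs

### A.1 Proof of Lemma 1

For fixed $w$, a tree decomposition of width at most $w$ can be found in linear time [Bodlaender, 1996]. It can be converted in polynomial time into a rooted binary decomposition of width at most $3w+2$ and depth $O(\log n)$ [Bodlaender and Hagerup, 1998].

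Each family is a clique, so we can assign it to a bag containing it. Attach the families assigned to a bag as leaves, using a balanced binary tree of copies of that bag. One further copy of the bag keeps the whole tree binary. Delete subtrees that contain no family leaf, and suppress nodes with one child. The result is a dtree of height $O(\log n)$.

If $l$ is a child of $t$, a variable in $\partial l$ occurs in a family under $l$ and in a family elsewhere. The path between these leaves passes through $t$, so the variable belongs to the bag of $t$. Each cluster is therefore contained in a bag, and has at most $3w+3$ variables. ∎

### A.2 Proof of Lemma 2

To test whether $x_J$ and $x'_J$ are equivalent, traverse two copies of the given diagram together. At a variable in $J$, follow the two prescribed values. At any other variable, follow each possible common value. The instantiations are equivalent exactly when no pair of different outputs is reachable. Each layer has at most $2^{2b}$ pairs of nodes, so the test takes time polynomial in $n$, $d$ and $2^b$.

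At a leaf, apply this test to the values of its variable. At an internal node, apply it to the at most $2^{2b}$ instantiations formed from one representative of a class at each child. Every class at the node contains one of these. This gives representatives for the node, together with the table of $\circ$. ∎

### A.3 Proof of Lemma 4

Every nonzero input probability is at least $2^{-L}$, and each rounding loses a factor of at most two. So every nonzero label entry lies between $2^{-nL-2n}$ and $d^n$. This interval contains $L^{O(1)}/\eta$ rounded values. A label has at most $D$ entries, and $|\Theta_i|\le L^D$. The number of types at any node is therefore at most $\Lambda=(L/\eta)^{O(D)}$. They can be enumerated from the leaves upwards.

Starting with $m=1$ at the root, the recursion asks for at most $1+h(k-1)\le hk$ copies at any node. Each witness thus has at most $\Gamma=2^{2Dbhk}$ coordinates.

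Membership in one cone requires $(\Lambda\Gamma)^{O(1)}$ variables and constraints of its own, since (a) need only be imposed for adjacent transpositions. It also requires at most $2\Lambda\Gamma$ memberships in cones of the children, each described with fresh auxiliary variables. The full system therefore has size
$$(\Lambda\Gamma)^{O(h)}=2^{O(Dbh^2k+Dh\log(L/\eta))}.$$
Its coefficients, apart from $0$ and $\pm1$, are products of at most $hk$ entries of the laws $\lambda_\tau$ or $G_\tau$. Each such entry is a sum of at most $D^D$ products of rational kernel entries, where $D^D\le 2^{O(D\log D)}$ is a constant for fixed $w$ and $d$. All coefficients can thus be computed exactly within the same bound. ∎
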